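\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\M}{\mathcal M}
\newcommand{\all}{\mathrm{all}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\range}{\operatorname{range}}

\title{\bf Saturation of elastic-net regularization\\
for linear inverse problems with quasi-sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast elastic-net regularization can converge in the $\ell^1$-norm
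to a given solution $\xdag\in\ell^1\setminus\ell^0$ of an ill-posed equation
$Ax=y$. For every such $\xdag$ we determine the best H\"older exponent over all
injective bounded operators $A$ from $\ell^2$ to a Hilbert space and all choices
of the two parameters. It equals $\max\{2/3,\,2\umu/(2\umu+1)\}$, where $\umu$
is the upper decay order of the best $n$-term approximation error of $\xdag$.
On the discrepancy curve, $2/3$ is replaced by $1/2$. Thus a rate beyond the
saturation level of quadratic Tikhonov regularization forces fast decay of the
solution, but only along a subsequence. For a fixed weight, as for
$\ell^1$-regularization, the lower decay order is decisive instead. In
particular, there are solutions lying in no $\ell^p$ with $p<1$ that the
elastic net can recover at an almost linear rate, although no fixed weight
yields a H\"older rate for any operator.
\end{abstract}

\noindent{\bf MSC2010 subject classification:} 65J20, 47A52

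\medskip
\noindent{\bf Keywords:} Linear ill-posed problems, elastic-net regularization,
$\ell^1$-regularization, saturation, converse results, discrepancy curve.

\section{Introduction}

Let $Y$ be a real Hilbert space and $A:\ell^2\to Y$ an injective bounded linear
operator with non-closed range. We are concerned with recovering the solution
$\xdag$ of
\begin{equation}\label{opeq}
Ax=y
\end{equation}
from data $\yd$ with $\|\yd-y\|\le\delta$. Writing $\|\cdot\|_p$ for the
$\ell^p$-norm, the \emph{elastic-net regularization} \cite{ZH,JLS} takes the form
\begin{equation}\label{net}
\frac12\|Ax-\yd\|^2+\alpha\|x\|_1+\frac\beta2\|x\|_2^2\to\min,
\quad\mbox{subject to}\quad x\in\ell^1 .
\end{equation}
The quotient $\eta=\alpha/\beta$ is called the \emph{weight}. Its extreme values
$0$ and $\infty$ give quadratic Tikhonov regularization and
$\ell^1$-regularization.

Extending \cite{BFH}, Chen, Hofmann and Zou \cite{CHZ} proved convergence rates
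for \eqref{net} with a fixed weight when $\xdag$ is \emph{quasi-sparse}, that is,
summable but not finitely supported. In their Section~5 they observe that the
H\"older exponent in their estimate is close to one only if the components of
$\xdag$ decay very fast. They also point out that the weight may be selected
freely along a \emph{discrepancy curve} (cf.~\cite{LP}). The first observation
concerns an upper bound for the error, and the second opens a freedom that this
bound does not use. We therefore ask:
\begin{quote}
\emph{Does fast convergence of the elastic net really force the solution to be
almost sparse, however the two parameters are chosen?}
\end{quote}

The classical result of this kind is due to Groetsch \cite{Gro} (see also
\cite{EHN,Neu}). For compact operators of infinite rank and $\xdag\ne0$, the
worst-case error of quadratic Tikhonov regularization is not $o(\delta^{2/3})$
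under any parameter choice, and not $o(\delta^{1/2})$ under the discrepancy
principle. For $\ell^1$-regularization, rates are available for all injective
operators considered here \cite{FG}. The closest converse results are those of
Miller and Hohage \cite{MH}, who found the maximal spaces for approximation
rates when $\|Ax\|$ is equivalent to a weighted $\ell^2$-norm. Minimax lower
bounds in a statistical version of that setting were given in \cite{RBHR}.
Flemming \cite{Fle} proved a converse result for general operators and one
convex penalty, with an a priori parameter choice and the error measured by a
skewed Bregman distance. None of these results covers two independent
parameters, for which the biases of the two penalties may cancel.

We answer the question for every quasi-sparse $\xdag$. Let $\sigma_n$ be the sum
of the moduli of its components after the $n$ largest have been removed, and put
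\[
\lmu:=\liminf_{n\to\infty}\frac{\log(1/\sigma_n)}{\log n},\qquad
\umu:=\limsup_{n\to\infty}\frac{\log(1/\sigma_n)}{\log n},\qquad
\Lambda(\mu):=\frac{2\mu}{2\mu+1},
\]
with $\Lambda(\infty):=1$. Theorem~\ref{main} shows that the best H\"older
exponent of the $\ell^1$-error, taken over all operators, is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
admissible parameters & best exponent\\
\hline
fixed weight $0<\eta\le\infty$ & $\Lambda(\lmu)$\\
any point of the discrepancy curve & $\max\{1/2,\Lambda(\umu)\}$\\
any pair $(\alpha,\beta)$ & $\max\{2/3,\Lambda(\umu)\}$\\
\hline
\end{tabular}
\end{center}
The first line is elementary and serves for comparison. The function $\Lambda$
is familiar from \cite{MH}, where it appears as $(2-2t)/(2-t)$ with
$t=1/(\mu+1)$. The other two lines are our contribution.

The paper is organized as follows. Section~\ref{s2} introduces the error
measures. In section~\ref{s3} we prove a saturation theorem for an arbitrary
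operator and arbitrary parameter choices. Section~\ref{s4} treats fixed weights
and the quadratic case. In section~\ref{s5} we construct operators for which a
varying weight attains the exponent $\Lambda(\umu)$, and deduce the main theorem.

\section{Problem setting and basic assumptions}\label{s2}

We write $e^{(k)}$ for the unit sequences, $\ell^0$ for the set of finitely
supported sequences and $\|\cdot\|$ for the norm of $Y$. The letters $c,C$ denote
positive constants that do not depend on $\delta$, on the data or on running
indices.

\begin{assumption}\label{ass}
\begin{itemize}\item[]
\item[(a)] $A:\ell^2\to Y$ is linear, bounded and injective, and its range is not
closed.
\item[(b)] Equation \eqref{opeq} has the solution
$\xdag\in\ell^1\setminus\ell^0$.
\end{itemize}
\end{assumption}

Fix $\tau>1$. For given data, let $\M_\all$ be the set of all $x\in\ell^1$ that
solve \eqref{net} for some $\alpha,\beta\ge0$, not both zero. Let $\M_\dis$
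consist of those with $\|Ax-\yd\|\le\tau\delta$. For $0<\eta\le\infty$, let
$\M_\eta$ consist of those obtained with $\alpha/\beta=\eta$. For
$*\in\{\all,\dis,\eta\}$ we define
\[
E_*(\delta):=\sup_{\|\yd-y\|\le\delta}\ \inf_{x\in\M_*}\|x-\xdag\|_1,\qquad
\kappa_*(A):=\sup\{\kappa\ge0:\ E_*(\delta)=\mathcal O(\delta^\kappa)
\mbox{ as }\delta\to0\}.
\]

\begin{remark}
The infimum is taken after the data are known, so no parameter choice rule has
an exponent larger than $\kappa_\all(A)$. Likewise, $\kappa_\dis(A)$ bounds the
exponents of the two-sided and the sequential discrepancy principle, with any
choice of the weight. The range condition $e^{(k)}\in\range(A^*)$ of
\cite{BFH,CHZ} is not assumed.
\end{remark}

Rescaling $A$ changes none of the exponents, so we take $\|A\|\le1$ whenever we
bound the error from below. For a minimizer $x$ we put $h:=x-\xdag$ and
$r:=\yd-Ax$. The optimality condition is
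\begin{equation}\label{opt}
A^*r=\alpha\zeta+\beta x,\qquad \|\zeta\|_\infty\le1,\quad
\langle\zeta,x\rangle=\|x\|_1 .
\end{equation}

We call $z$ a \emph{part} of $\xdag$ if each $z_k$ lies between $0$ and
$\xdag_k$. The mass of the parts that can be hidden in noise of level $t$ is
measured by
\[
\chi(t):=\sup\{\|z\|_1:\ z\mbox{ is a part of }\xdag,\ \|Az\|\le t\}.
\]
We denote the lower and the upper limit of $\log\chi(t)/\log t$ as $t\to0$ by
$\underline\kappa_\chi$ and $\overline\kappa_\chi$.

\begin{proposition}\label{basic}
\begin{itemize}\item[]
\item[(i)] $\underline\kappa_\chi\le\Lambda(\lmu)$ and
$\overline\kappa_\chi\le\Lambda(\umu)$.
\item[(ii)] If $z$ is a part of $\xdag$ and $\zeta$ is as in \eqref{opt}, then
$\|z\|_1-2\|h\|_1\le\langle\zeta,z\rangle\le\|z\|_1$.
\item[(iii)] $\kappa_*(A)\le1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $L:=\min\{\sigma_n,\sqrt n\,t\}$ and clip the components of $\xdag$ at
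modulus $L/n$. Either at least $n$ components are clipped, or all but the $n$
largest are unchanged. In both cases the result has $\ell^1$-norm at least $L$.
Scaling it down gives a part $z$ with $\|z\|_1=L$ and
$\|z\|_2^2\le L^2/n\le t^2$. Hence $\chi(t)\ge\min\{\sigma_n,\sqrt n\,t\}$.
Now take $n=\lceil t^{-1/(\mu+1/2)}\rceil$. We have $\sigma_n\ge n^{-\mu}$ for
infinitely many $n$ if $\mu>\lmu$, and for all large $n$ if $\mu>\umu$. This
proves the claim for finite decay orders. For infinite ones take $n=1$.

(ii) Since $\|\xdag-z\|_1=\|\xdag\|_1-\|z\|_1$, we have
\[
\langle\zeta,z\rangle=\|x\|_1-\langle\zeta,\xdag-z\rangle-\langle\zeta,h\rangle
\ge\|x\|_1-\|\xdag\|_1+\|z\|_1-\|h\|_1 .
\]

(iii) Testing \eqref{opt} with $x$ gives $\|Ax\|\le\|\yd\|$. For
$\yd=(1-\delta/\|y\|)y$ and small $\delta$ it follows that
$\|h\|_1\ge\|Ah\|\ge\delta$.
\end{proof}

\section{Saturation under arbitrary parameter choices}\label{s3}

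Groetsch's proof places the noise along a singular vector, with a suitable sign.
We borrow this idea, but singular vectors are of no use here, because their
$\ell^1$-norms are not controlled. The following substitute is obtained in the
manner of Ekeland's variational principle \cite{Eke}.

\begin{lemma}\label{sing}
Let $0<\varepsilon<1$, $\|z\|_1=1$ and $\|Az\|^\varepsilon<\varepsilon$. Then
there is $u\in\ell^1$ with
\[
0<\|Au\|\le\|Az\|,\qquad \|u-z\|_1\le\varepsilon^{-1}\|Az\|^\varepsilon,\qquad
\|A^*Au\|_\infty\le\|Au\|^{2-\varepsilon}.
\]
\end{lemma}

\begin{proof}
The functional $u\mapsto\|Au\|^\varepsilon+\varepsilon\|u-z\|_1$ is weakly lower
semi-continuous and coercive on $\ell^2$, so it has a minimizer $u$. Comparison
with $z$ gives $\|Au\|\le\|Az\|$ and the bound for $\|u-z\|_1$. In particular
$u\ne0$, and hence $Au\ne0$. Varying the $k$th component gives
$\varepsilon\|Au\|^{\varepsilon-2}|[A^*Au]_k|\le\varepsilon$.
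\end{proof}

A single such vector yields no contradiction, since a suitable weight may balance
the two penalties in its direction. We will show that this balance prevents the
weight from decreasing appreciably from one scale to the next, while it also
forces the weight to tend to zero.

\begin{theorem}\label{sat}
Under Assumption~\ref{ass},
\[
\kappa_\all(A)\le\max\{2/3,\overline\kappa_\chi\}\qquad\mbox{and}\qquad
\kappa_\dis(A)\le\max\{1/2,\overline\kappa_\chi\}.
\]
\end{theorem}

\begin{proof}
Suppose that one of the inequalities fails. By Proposition~\ref{basic}(iii) there
are $0<\kappa_1<\kappa<1$, with $\kappa>2/3$ in the first case and $\kappa>1/2$
in the second, such that
\[
\chi(\delta)>\delta^{\kappa_1}\quad\mbox{and}\quad E_*(\delta)<\delta^\kappa
\qquad\mbox{for all small }\delta .
\]
So for all data there is an $x\in\M_*$ with $\|h\|_1\le\delta^\kappa$, which we
call a \emph{good} minimizer. A fixed component of \eqref{opt} with
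$\xdag_k\ne0$ gives $\beta|x_k|\le\|r\|$. Hence good minimizers satisfy
\[
\beta\le C\delta^b,\qquad\mbox{where } b:=\kappa\mbox{ for }\M_\all
\mbox{ and }b:=1\mbox{ for }\M_\dis .
\]
In both cases $b+2\kappa>2$. We can therefore fix $\varepsilon\in(0,1)$ such that
\begin{equation}\label{rho}
\rho:=\frac{1-\kappa}{1-\varepsilon}<\min\{1-\kappa_1,\ b+\kappa-1\}.
\end{equation}

\emph{Step 1: a sequence of noise levels.} Let $\delta_0$ be small. Given
$\delta_{j-1}$, take a part $z_j$ of $\xdag$ with
$\|z_j\|_1\ge\delta_{j-1}^{\kappa_1}$ and $\|Az_j\|\le\delta_{j-1}$. Let $u_j$ be
the vector that Lemma~\ref{sing} provides for $z_j/\|z_j\|_1$. Then
$\|u_j\|_1\le2$ and $s_j:=\|Au_j\|\le\delta_{j-1}^{1-\kappa_1}$. Define
$\delta_j$ by $\delta_j^{1-\kappa}=2s_j^{1-\varepsilon}$, so that
\begin{equation}\label{level}
s_j=2^{-1/(1-\varepsilon)}\delta_j^{\rho},\qquad
\delta_j^\kappa\|A^*Au_j\|_\infty\le\tfrac12\delta_js_j .
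\end{equation}
By \eqref{rho}, a small $\delta_0$ ensures $\delta_j\le\delta_{j-1}/2$ for all
$j$.

Consider any good minimizer at noise level $\delta_j$, and let $i\in\{j,j+1\}$.
Proposition~\ref{basic}(ii), Lemma~\ref{sing} and
$\delta_j\le\delta_{i-1}\le\delta_{j-1}$ yield
\begin{align*}
|\langle\zeta,u_i\rangle-1|&\le2\delta_{j-1}^{\kappa-\kappa_1}
+\varepsilon^{-1}\delta_{j-1}^{\varepsilon(1-\kappa_1)},\\
\beta|\langle h,u_i\rangle|&\le C\delta_j^{b+\kappa}
\le C\delta_j^{\,b+\kappa-1-\rho}\,\delta_js_j,\\
|\langle r,Au_{j+1}\rangle|&\le\delta_js_{j+1}
+\delta_j^\kappa s_{j+1}^{2-\varepsilon}
\le\tfrac32\delta_js_{j+1}\le C\delta_j^{\,1-\kappa_1-\rho}\,\delta_js_j .
\end{align*}
By \eqref{rho} there is thus a $\gamma>0$ such that, for sufficiently small
$\delta_0$, the numbers $\omega_j:=\delta_{j-1}^\gamma$ satisfy
$\omega_j\le1/20$, $\sum_j\omega_j<\infty$ and
\begin{equation}\label{small}
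|\langle\zeta,u_i\rangle-1|\le\omega_j,\qquad
\beta|\langle h,u_i\rangle|\le\omega_j\delta_js_j,\qquad
|\langle r,Au_{j+1}\rangle|\le\omega_j\delta_js_j .
\end{equation}

\emph{Step 2: two perturbations of the data.} Put
$\vartheta_i:=-\langle\xdag,u_i\rangle$. Testing \eqref{opt} with $u_i$ gives
\begin{equation}\label{test}
\langle r,Au_i\rangle=\alpha\langle\zeta,u_i\rangle-\beta\vartheta_i
+\beta\langle h,u_i\rangle .
\end{equation}
For the data $y\pm\delta_jAu_j/s_j$ and a good minimizer, \eqref{level} shows
that
\[
\langle r,Au_j\rangle=\pm\delta_js_j-\langle h,A^*Au_j\rangle,\qquad
|\langle h,A^*Au_j\rangle|\le\tfrac12\delta_js_j .
\]
For the minus sign, \eqref{small} and \eqref{test} give
$\alpha\langle\zeta,u_j\rangle-\beta\vartheta_j<0$. Hence $\vartheta_j>0$.

Now let $\alpha,\beta$ belong to a good minimizer for the plus sign. Then
\[
(1+\omega_j)\alpha\ge\beta\vartheta_j+\tfrac14\delta_js_j,
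\]
and in particular $0<\delta_js_j\le5\alpha$. For the same minimizer, \eqref{test}
with $i=j+1$ gives
\[
\beta\vartheta_{j+1}\ge(1-\omega_j)\alpha-2\omega_j\delta_js_j
\ge(1-11\omega_j)\alpha>0 .
\]
So $\beta>0$, and the last two displays imply
\[
\vartheta_{j+1}\ge\frac{1-11\omega_j}{1+\omega_j}\,\vartheta_j .
\]
As the $\omega_j$ are summable, $\inf_j\vartheta_j>0$. On the other hand, the
$u_j$ are bounded in $\ell^2$, $Au_j\to0$, and $\range(A^*)$ is dense in
$\ell^2$. Hence $u_j\rightharpoonup0$ and $\vartheta_j\to0$, a contradiction.
\end{proof}

\section{Application to fixed weights and to the quadratic case}\label{s4}

For $0<\eta\le\infty$ let $P_\eta(x):=\|x\|_1+\frac1{2\eta}\|x\|_2^2$. If
$\|A(\tilde x-\xdag)\|\le\delta$, then every $x\in\M_\eta$ for the data
$A\tilde x$ satisfies $P_\eta(x)\le P_\eta(\tilde x)$. By convexity, this gives
\begin{equation}\label{fixed}
\bigl(1+\|\xdag\|_\infty/\eta\bigr)E_\eta(\delta)\ge
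P_\eta(\xdag)-P_\eta(\tilde x).
\end{equation}

\begin{proposition}\label{pfix}
Let $0<\eta\le\infty$. Then
$\kappa_\eta(A)\le\underline\kappa_\chi\le\Lambda(\lmu)$ for every $A$, and
$\kappa_\eta(A)=\Lambda(\lmu)$ for a suitable compact diagonal operator.
\end{proposition}

\begin{proof}
Taking $\tilde x=\xdag-z$ in \eqref{fixed}, with $z$ a part of $\xdag$, gives
$E_\eta(\delta)\ge c\chi(\delta)$. This proves the first claim.

For the second we follow \cite{BFH}. Order the indices so that
$\sum_{k>n}|\xdag_k|\le\sigma_{\lfloor n/2\rfloor}$, by interlacing the
decreasingly arranged nonzero components with the zero ones, if there are any.
Put $[Ax]_k:=x_k/\log(k+2)$, and let $x$ minimize $P_\eta$ subject to
$\|Ax-\yd\|\le\tau\delta$. For small $\delta$ the multiplier rule gives
$x\in\M_\eta$. From $P_\eta(x)\le P_\eta(\xdag)$ we get
\[
\|x\|_1-\|\xdag\|_1\le-\eta^{-1}\langle\xdag,h\rangle
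\le C\delta+\tfrac12\|h\|_1,
\]
where we have split off the finitely many $k$ with $|\xdag_k|>\eta/2$. Since
\[
\|h\|_1\le\|x\|_1-\|\xdag\|_1+2\sum_{k\le n}|h_k|+2\sum_{k>n}|\xdag_k|,
\]
it follows that
$\|h\|_1\le C(\sqrt n\log(n+2)\,\delta+\sigma_{\lfloor n/2\rfloor})$ for all $n$.
For $0<\mu<\lmu$ choose $n=\lceil\delta^{-1/(\mu+1/2)}\rceil$.
\end{proof}

The two classical saturation levels can be reached without any decay beyond
summability.

\begin{proposition}\label{pquad}
For every $\xdag\in\ell^1\setminus\ell^0$ there is a compact injective $A$ with
$\kappa_\all(A)\ge2/3$ and $\kappa_\dis(A)\ge1/2$.
\end{proposition}

\begin{proof}
Let $W$ be the Householder reflection with $W\xdag=\|\xdag\|_2e^{(1)}$. Its
normal vector lies in $\ell^1$, so $W$ is also bounded on $\ell^1$. Put $A:=DW$,
where $D$ is diagonal with entries $d_k=2^{1-k}$. For $\alpha=0$ the minimizer is
$x=W(D^2+\beta)^{-1}D\yd$, and
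\[
\|h\|_1\le C\Bigl(\beta+\delta\sum_k\frac{d_k}{d_k^2+\beta}\Bigr)
\le C\Bigl(\beta+\frac\delta{\sqrt\beta}\Bigr).
\]
The choice $\beta=\delta^{2/3}$ proves the first claim. Moreover,
\[
\frac\beta{1+\beta}(\|\xdag\|_2-\delta)\le\|r\|\le\beta\|\xdag\|_2+\delta .
\]
So $\|r\|=\tau\delta$ holds for some $\beta\in[c\delta,C\delta]$ when $\delta$ is
small, which proves the second.
\end{proof}

\section{Application to elastic-net regularization with a varying weight}
\label{s5}

To attain the exponent $\Lambda(\umu)$ we select the weight by a rule of Ivanov
type, which uses the number $\|\xdag\|_1$. Let $x$ be the unique solution of
\begin{equation}\label{rule}
\|x\|_2\to\min,\quad\mbox{subject to}\quad\|Ax-\yd\|\le\tau\delta,\quad
\|x\|_1\le\|\xdag\|_1 .
\end{equation}
Multiples $t\xdag$ with $t<1$ close to one satisfy both constraints strictly, so
the multiplier rule applies. If $\|\yd\|>\tau\delta$, then $x\neq0$, and there
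are $\beta>0$ and $\eta\ge0$ such that, with $v:=r/\beta$,
\begin{equation}\label{kkt}
A^*v=x+\eta\zeta,\qquad \|r\|=\tau\delta,\qquad
\eta\,(\|x\|_1-\|\xdag\|_1)=0 .
\end{equation}
Thus $x$ is the elastic-net solution at a point of the discrepancy curve. In
components, $x_k=S_\eta([A^*v]_k)$, where $S_\eta(t):=\sgn(t)\max\{|t|-\eta,0\}$.

\begin{lemma}\label{constr}
For every $\xdag\in\ell^1\setminus\ell^0$ with $\umu>0$ there is a compact
injective operator $A$ with the following properties.
\begin{itemize}
\item[(i)] The solutions of \eqref{rule} satisfy
$\|x-\xdag\|_1=\mathcal O(\delta^\kappa)$ for every $\kappa<\Lambda(\umu)$,
uniformly in the data.
\item[(ii)] $\kappa_\eta(A)=0$ for every fixed $0<\eta\le\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
After permuting indices, changing signs and scaling, we may assume that
$\xdag\ge0$, $\|\xdag\|_1=1$ and $\xdag_1>\xdag_2>0$. Put $d:=\xdag_1-\xdag_2$,
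and choose positive numbers $\mu_m$ that increase strictly to $\umu$.

\emph{Step 1: the operator.} We split $\{3,4,\dots\}$ into finite blocks $B_m$
and single indices $p_m$. Start with $s_0=\delta_0=1$, and regard the indices $1$
and $2$ as used. For $m=1,2,\dots$ proceed as follows.
\begin{itemize}
\item Take an unused index $l_m$ with $\xdag_{l_m}>0$, and put
$\theta_m:=\min\{\delta_{m-1},\xdag_{l_m}\}/m$.
\item Take $n_m$ with $L_m:=\log n_m\ge1/\theta_m$ and
$\sigma_{n_m}\le t_m:=n_m^{-\mu_m}\le1/L_m$. This is possible because
$\mu_m<\umu$.
\item Let $B_m$ be a set of $n_m+2$ unused indices that contains $l_m$, the
smallest unused index, and all unused indices of the $n_m$ largest components of
$\xdag$. Let $p_m$ be one further unused index.
\item Put $\eta_m:=1/(\sqrt{n_m}\,L_m)$, $s_m:=\eta_m/L_m$ and
$\delta_m:=\eta_mt_m$.
\end{itemize}
Then
\begin{equation}\label{chain}
\delta_m\le s_m\le\eta_m\le1/L_m\le\theta_m\le\delta_{m-1}/m .
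\end{equation}
In particular, each of these sequences decreases at least geometrically.
Enumerate $\bigcup_mB_m$ block by block as $k_1,k_2,\dots$. If $k_j\in B_i$ and
$i\ge2$, then $j>i$. With $a:=\xdag+\sum_m\eta_m\mathbf 1_{B_m}\in\ell^2$ we
define $A:\ell^2\to\mathbb R^2\times(\ell^2)^3$ by
\[
Ax:=\Bigl(\langle a,x\rangle,\ \ x_1+x_2,\ \
\bigl(s_m{\textstyle\sum_{k\in B_m}}x_k\bigr)_m,\ \ (s_mx_{p_m})_m,\ \
\bigl(s_{m-1}(x_{p_m}+\theta_mx_{k_m})\bigr)_m\Bigr).
\]
This is a Hilbert--Schmidt operator. If $Ax=0$, then all $x_{p_m}$ vanish, hence
all $x_{k_m}$, and finally $x_1=x_2=0$ because $d\ne0$. So $A$ is injective, and
its range is not closed.

The first entry of $Ax$ will let thresholding at a level near $\eta_m$ reproduce
$\xdag$ on $B_m$ long before the data determine it there. The coordinate $p_m$
will absorb the noise while the component $k_m$ becomes determined.

Now let $x$ solve \eqref{rule}, and let $m$ be given by
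$\delta_m\le\delta<\delta_{m-1}$. All terms $o(\cdot)$ refer to $\delta\to0$ and
are uniform in the data and in running indices. Put
\[
H_i:=\sum_{k\in B_i}h_k,\qquad \Delta:=\frac\delta{s_{m-1}\theta_{m-1}},\qquad
F:=\{p_m\}\cup\bigcup_{i>m}(B_i\cup\{p_i\}).
\]
Then $\Delta\le t_{m-1}L_{m-1}^2=o(1)$ and $\sum_{k\in F}\xdag_k\le t_m$.

\emph{Step 2: components determined by the data.} We have $\|h\|_1\le2$ and
$\|Ah\|\le(\tau+1)\delta$. Hence $|H_i|+|h_{p_i}|\le C\delta/s_i$ and
$|h_{k_i}|\le C\delta/(s_i\theta_i)$, so that
\begin{equation}\label{past}
\sum_{i<m}\bigl(|H_i|+|h_{p_i}|+|h_{k_i}|\bigr)\le C\Delta .
\end{equation}
The indices $p_i,k_i$ exhaust $\{3,4,\dots\}$, and $a_k\to0$. The first two
entries of $Ah$ therefore give
\[
|h_1|+|h_2|\le C\delta+C\sum_{k\ge3}a_k|h_k|\le C\Delta+o(1)\|h\|_1 .
\]
In particular $x_1,x_2>0$ for small $\delta$. Write
$v=(q,q',(v_i),(v_i'),(v_i''))$. Subtracting the first two components of
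\eqref{kkt} gives $x_1-x_2=qd$, that is, $q-1=(h_1-h_2)/d$. Thus
\begin{equation}\label{head}
|h_1|+|h_2|+|q-1|\le C\Delta+o(1)\|h\|_1=o(1),\qquad |q-1|\le C\|h\|_1 .
\end{equation}
With $Q_i:=q\eta_i+s_iv_i$, $V_j:=s_jv_j'$ and $U_j:=s_{j-1}v_j''$, the remaining
components of \eqref{kkt} read
\begin{equation}\label{comp}
x_{k_j}=S_\eta(q\xdag_{k_j}+Q_i+\theta_jU_j)\quad(k_j\in B_i),\qquad
x_{p_j}=S_\eta(q\xdag_{p_j}+V_j+U_j).
\end{equation}

\emph{Step 3: the multipliers.} By \eqref{kkt} we have
$\langle v,r\rangle=\tau\delta\|v\|$ and $\eta\langle\zeta,h\rangle\ge0$. Hence
\[
(\tau-1)\delta\|v\|\le-\langle v,Ah\rangle=-\langle x+\eta\zeta,h\rangle
\le-\langle\xdag,h\rangle=-\langle a,h\rangle+\sum_i\eta_iH_i .
\]
Here $|\langle a,h\rangle|\le C\delta$. The terms with $i<m$ contribute at most
$C\delta\sum_{i<m}L_i\le CL_{m-1}\delta$, and those with $i>m$ at most
$2\eta_{m+1}\le2\delta$. The constraint $\|x\|_1\le1$ gives
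$\sum_{k\notin F}h_k\le t_m$. So $H_m\le t_m+C\delta/s_{m-1}$, and
$\eta_mH_m\le C\delta$ by \eqref{chain}. Consequently $\|v\|\le CL_{m-1}$, which
implies $s_m\|v\|=o(\eta_m)$ and $s_{m-1}\|v\|=o(1)$. For small $\delta$ we obtain
\begin{equation}\label{mult}
Q_m=(1+o(1))\eta_m,\qquad |U_m|\le1,\qquad
V_m,\,Q_i,\,U_i,\,V_i=o(\eta_m)\quad(i>m).
\end{equation}
By \eqref{comp} and \eqref{mult}, $x\ge0$ on $B_m$. If $\eta<\eta_m/2$, we would
even have $x_k\ge\eta_m/4$ on $B_m$, and so $\|x\|_1\ge\sqrt{n_m}/(4L_m)>1$. Hence
\begin{equation}\label{active}
\eta\ge\eta_m/2\qquad\mbox{and}\qquad\|x\|_1=\|\xdag\|_1 .
\end{equation}
For $k\in F\setminus\{p_m\}$, \eqref{comp}--\eqref{active} now give
$0\le x_k\le q\xdag_k$, so $|h_k|\le\xdag_k$. The last group of entries of $Ah$
gives
\begin{equation}\label{row}
|h_{p_m}+\theta_mh_{k_m}|\le C\delta/s_{m-1}.
\end{equation}
It follows that
\begin{equation}\label{future}
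\sum_{k\in F}|h_k|\le t_m+C\Delta+o(1)\|h\|_1 .
\end{equation}

\emph{Step 4: cancellation within the blocks.} For $t\ge0$, the number
$S_\eta(t+Q_i)-t$ is nonnegative if $Q_i\ge\eta$ and nonpositive otherwise. Put
$\varsigma_i:=1$ in the first case and $\varsigma_i:=-1$ in the second, and let
\[
g:=x-q\xdag,\qquad w_j:=\max\{0,-\varsigma_ig_{k_j}\}\quad(k_j\in B_i).
\]
The function $S_\eta$ is nondecreasing and $1$-Lipschitz. So \eqref{comp} shows
that $w_j\le\theta_j|U_j|$, and that $U_j$ has the sign of $g_{k_j}$ whenever
$w_j>0$. From $|g_{k_j}|=\varsigma_ig_{k_j}+2w_j$ we get
\begin{equation}\label{block}
\sum_{k\in B_i}|h_k|\le|H_i|+2|q-1|\sum_{k\in B_i}\xdag_k
+2\sum_{k_j\in B_i}w_j .
\end{equation}
By \eqref{past}, \eqref{chain} and \eqref{mult},
\begin{equation}\label{wj}
\sum_{j<m}w_j\le C\Delta+|q-1|,\qquad
\sum_{j>m}w_j\le\sum_{j>m}\theta_j\le2\delta .
\end{equation}

It remains to estimate $w_m$, which we do in two ways. Assume $w_m>0$ and recall
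that $|V_m|\le\eta$. If $U_m>0$, then $x_{p_m}\ge0$ by \eqref{comp}, and so
$h_{p_m}\ge-t_m$. If $U_m<0$, then $x_{p_m}\le q\xdag_{p_m}$, and so
$h_{p_m}\le t_m$. In both cases \eqref{row} yields
$\sgn(U_m)\,\theta_mh_{k_m}\le C\delta/s_{m-1}+t_m$. Since
$w_m=\sgn(U_m)g_{k_m}$, we conclude with \eqref{chain} that
\begin{equation}\label{w1}
w_m\le|q-1|+CL_m^2\delta+L_mt_m .
\end{equation}

For the second estimate consider the index $l_m\in B_m$. If $x_{l_m}=0$, then
$\|h\|_1\ge\xdag_{l_m}\ge m\theta_m\ge mw_m$. If $x_{l_m}>0$, then \eqref{comp},
\eqref{mult} and \eqref{head} give
$\eta\le2\eta_m+|g_{l_m}|\le2\eta_m+C\|h\|_1$. As $|S_\eta(t)-t|\le\eta$, this
implies
\[
|U_m|\le|g_{p_m}|+|V_m|+\eta\le3\eta_m+C\|h\|_1 .
\]
In both cases
\begin{equation}\label{w2}
w_m\le3\eta_m+o(1)\|h\|_1 .
\end{equation}

\emph{Step 5: the rate.} Let $R:=\Delta+L_mt_m+\min\{\eta_m,L_m^2\delta\}$.
Combining \eqref{past}, \eqref{head} and \eqref{future}--\eqref{w2}, with
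\eqref{block} used for $i<m$, we find
\[
\sum_{k\notin B_m}|h_k|\le CR+o(1)\|h\|_1 .
\]
Since $x\ge0$ on $B_m$ and $\|x\|_1=\|\xdag\|_1$, we have
$|H_m|\le\sum_{k\notin B_m}|h_k|$. So \eqref{block} with $i=m$ gives a bound of
the same form on $B_m$. Therefore $\|h\|_1\le CR$ for small $\delta$.

Fix $0<\kappa<\Lambda(\umu)$. Then $(1-\kappa)\mu_i-\kappa/2\ge c>0$ for all large
$i$. From $\delta_m\le\delta<\delta_{m-1}$ we obtain
\[
\frac\Delta{\delta^\kappa}\le L_{m-1}^3n_{m-1}^{-c},\qquad
\frac{L_mt_m}{\delta^\kappa}\le L_m^2n_m^{-c},\qquad
\frac{\min\{\eta_m,L_m^2\delta\}}{\delta^\kappa}\le\eta_m^{1-\kappa}L_m^2 .
\]
All three bounds tend to zero, and (i) follows.

\emph{Step 6: fixed weights.} For large $m$ put $l:=l_m$ and
\[
u:=e^{(l)}-\frac{a_l}d\bigl(e^{(1)}-e^{(2)}\bigr),\qquad
\tilde x:=\xdag-\xdag_lu .
\]
The vector $Au$ has two nonzero entries, both at most $s_m$. Hence
$\|A(\tilde x-\xdag)\|\le2s_m$. Since $a_l\to0$, we have $\tilde x\ge0$,
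$\|\tilde x\|_1=1-\xdag_l$ and $\|\tilde x\|_2^2\le\|\xdag\|_2^2+o(\xdag_l)$. For
fixed $\eta$, \eqref{fixed} now gives
\[
E_\eta(2s_m)\ge c\,\xdag_l\ge\frac c{L_m}\ge\frac c{2\log(1/s_m)},
\]
which proves (ii).
\end{proof}

\begin{theorem}\label{main}
Let $\xdag\in\ell^1\setminus\ell^0$, $\tau>1$ and $0<\eta\le\infty$. With the
maxima taken over all operators that satisfy Assumption~\ref{ass}(a),
\begin{align*}
\max_A\kappa_\eta(A)&=\Lambda(\lmu),\\
\max_A\kappa_\dis(A)&=\max\{1/2,\Lambda(\umu)\},\\
\max_A\kappa_\all(A)&=\max\{2/3,\Lambda(\umu)\}.
\end{align*}
Each maximum is attained by a compact operator. In particular, suppose that some
parameter choice yields the rate $\mathcal O(\delta^\kappa)$, where
$2/3<\kappa<1$, or where $1/2<\kappa<1$ and the choice lies on the discrepancy
curve. Then for every $\mu<\kappa/(2-2\kappa)$ we have $\sigma_n\le n^{-\mu}$ for
infinitely many $n$.
\end{theorem}

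\begin{proof}
The first identity is Proposition~\ref{pfix}. In the other two, the inequality
``$\le$'' follows from Theorem~\ref{sat} and Proposition~\ref{basic}(i). The
inequality ``$\ge$'' follows from Proposition~\ref{pquad} and
Lemma~\ref{constr}(i), because $\M_\dis\subset\M_\all$. The last assertion
restates $\Lambda(\umu)\ge\kappa$.
\end{proof}

\begin{example}
Let $\xdag_k=k^{-\mu-1}$, so that $\lmu=\umu=\mu$. For $\mu\le1$, no operator and
no parameter choice gives an exponent above $2/3$. For $\mu>1$ the limit is
$2\mu/(2\mu+1)>2/3$. The operator of Lemma~\ref{constr} attains this exponent on
the discrepancy curve. For the same operator, $\ell^1$-regularization has no
H\"older rate, and quadratic regularization cannot exceed $2/3$ by Groetsch's
theorem. Here the elastic net is faster than both of its extreme cases.
\end{example}

\begin{example}
Put $N_1:=3$ and $N_{j+1}:=\lceil\exp(N_j^j)\rceil$. Let $\xdag$ consist of
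consecutive groups, the $j$th of which has $N_j$ entries equal to
$1/(N_j\log N_j)$. Then $\xdag\in\ell^1$, but $\xdag\notin\ell^p$ for all $p<1$.
We have $\sigma_n\le CN_j^{-j}$ at $n=N_1+\dots+N_j$, and
$\sigma_n\ge1/(2\log N_j)$ at $n=\lfloor N_j/2\rfloor$. Hence $\umu=\infty$ and
$\lmu=0$. No fixed weight yields a H\"older rate for any operator. Yet for a
suitable operator the rule \eqref{rule} has the rate $\mathcal O(\delta^\kappa)$
for every $\kappa<1$.
\end{example}

\begin{example}
Theorem~\ref{sat} also gives exact exponents for individual operators. Let
$[Ax]_k=x_k-x_{k-1}$ with $x_0:=0$, and let $\xdag_k=k^{-\mu-1}$ with $\mu>1/2$.
Then $\xdag\in\range(A^*)$, and $e^{(k)}=A^*f^{(k)}$ with $\|f^{(k)}\|=\sqrt k$.
So \cite[Section~5]{CHZ} gives the rate $\mathcal O(\delta^{\mu/(\mu+3/2)})$ for
a fixed weight and the discrepancy principle. The parts
\[
z_k=(3n)^{-\mu-1}\max\{0,\,1-|k-2n|/n\}
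\]
satisfy $\|z\|_1\ge cn^{-\mu}$ and $\|Az\|\le Cn^{-\mu-3/2}$. Hence
$\overline\kappa_\chi\le\mu/(\mu+3/2)$. Thus the exponent from \cite{CHZ} cannot
be improved on the discrepancy curve if $\mu\ge3/2$, nor by any choice of
$(\alpha,\beta)$ if $\mu\ge3$.
\end{example}

\begin{remark}
Our results concern H\"older exponents, and we make no claim about logarithmic
factors at the critical exponent. The extremal operators depend on $\xdag$, and
those of Proposition~\ref{pquad} and Lemma~\ref{constr} need not satisfy
$e^{(k)}\in\range(A^*)$ for all $k$. The rule \eqref{rule} uses $\|\xdag\|_1$. If
$\lmu=\umu$, Propositions~\ref{pfix} and~\ref{pquad} attain all three maxima
without this information. We have not decided whether this is also possible when
$\lmu<\umu$.
\end{remark}

\section{Conclusions}

We have determined the saturation exponent of elastic-net regularization for
every quasi-sparse solution. Up to the classical levels $2/3$ and $1/2$, fast
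convergence says nothing about sparsity. Beyond them it forces decay of the best
$n$-term error, for every injective operator and every choice of the two
parameters. A fixed weight needs this decay at all large $n$, whereas a varying
weight needs it only along a subsequence. The second parameter thus raises the
saturation exponent above those of both one-parameter methods exactly when
$\Lambda(\umu)>\max\{2/3,\Lambda(\lmu)\}$.

\end{document}
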